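# On the number of ranked slates needed to tell two alternatives apart without a noise model

Claude

*Autonomous unpublished manuscript*

Many A/B tests show a rater a slate of items from two sources and ask a question about their order. The cost of the common tests is known when scores follow the Bradley–Terry model. We remove the model and assume only that scores are independent draws from two fixed, unknown, continuous distributions. We determine the worst-case number of trials that the best rank-based test needs to detect a Kolmogorov distance of $\epsilon$. The answer is tight up to universal constants for every slate size $n\ge3$, every $\epsilon$, and every error probability at most $1/3$. It combines three laws, in $\epsilon^{-2}$, $\epsilon^{-4}$, and $\epsilon^{-6}$. We obtain a second tight formula when one source is known to stochastically dominate the other. In both settings, at a fixed error probability, rankings match numerical scores up to a constant factor if and only if the slate size is at least of order $\epsilon^{-1}\log^{1/4}(1/\epsilon)$.

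discrete choice | rank tests | minimax sample complexity

## Significance

An experimenter comparing two recipes or two recommendation algorithms must decide how many items a rater should see at once. Under the standard noise model, this decision has little effect on the total number of items that must be ranked. We show that when score distributions are arbitrary, it changes the worst-case total by polynomial factors. We find the whole trade-off between slate size and number of trials, up to constants, and identify the slate size at which ranking becomes as efficient as measuring.

---

A taster can order six coffees far more easily than she can score them on a scale shared with other tasters. Since Thurstone (1), comparison tests have therefore asked about order within a slate. The price is that items from different slates are never compared with each other. How large is this price, and how does it depend on the size of the slate?

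Chierichetti, Kumar, and Tomkins (2) studied such tests when the two score distributions are Gumbel and differ by a small shift. They found asymptotically exact sample complexities for the Permutation, Ordinal, and Prefix tests, and showed that the Partition test is much worse. They also observed that real scores need not be Gumbel, and that the preferred test changes with the shape of the data. An experimenter who does not know that shape needs a guarantee that holds for all distributions. In this work we find the best such guarantee, over all tests based on order.

Earlier work covers the two extremes of slate size. Lehmann (3) showed that the orderings of quadruples reveal every difference between two distributions, and Hàn, Kiwi, and Pavez-Signé (4) proved a quantitative statement for triples in the language of quasirandom words. At the other extreme, the Kolmogorov–Smirnov test uses one ranking of all the items. The closest technical precedent is the work of Diakonikolas, Kane, and Nikishkin (5), who found the optimal size of one pooled sample for a family of distances generalizing the Kolmogorov distance. We borrow two of their devices: cutting the line at random sample points, and a local pattern that is invisible unless three items land in it.

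Ranking within blocks is also classical for shift alternatives (6). Rastogi et al. (7) study a different question, namely whether two populations rank fixed items alike. To our knowledge, the worst-case trade-off between the number of slates and their size has not been determined before.

## Formal Model

Items from alternatives A and B receive independent scores with continuous distribution functions $F$ and $G$. These are unknown and are the same in every trial. The *degree of difference* is the Kolmogorov distance $\sup_x|F(x)-G(x)|$. It is the largest gap between the rates at which the two alternatives clear a quality bar. In the model of ref. 2, it is asymptotically proportional to the difference in base scores.

The alternatives are *ordered* if $F\ge G$ everywhere, so that B clears every bar at least as often as A. This is the model-free version of having a weak and a strong alternative.

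## Families of Tests

In each trial of a *rank-based test*, the experimenter builds a slate of at most $n$ fresh items and learns their complete order. The composition of the slate may be random and may depend on earlier answers. After $N$ trials, the test outputs "same" or "different." All four families of ref. 2, and all adaptive combinations of them, are special cases.

A test must be correct with probability at least $1-\delta$ whenever $F=G$, and whenever the degree of difference is at least $\epsilon$. Let $N_{\rm all}(n,\epsilon,\delta)$ be the least $N$ for which such a test exists. Let $N_{\rm ord}(n,\epsilon,\delta)$ be the least $N$ when the alternatives are promised to be ordered.

For large slates, our tests choose the source of each item by a fair coin and read the ranking as a sequence of signs. They combine three kinds of statistics:

- Walk statistics: partial sums of the signs, averaged over trials.
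- Window statistics: sums of the signs over about $\sqrt n$ consecutive ranks.
- Collision statistics: counts of agreements between nearby signs inside one window. These are localized relatives of the runs test (8) and of collision testers (9).

## Sample Complexity Results

All proofs are in the *SI Appendix*. Logarithms are natural, and $\asymp$ means equality up to universal constant factors. Define

$$T_1=\frac{\log(1/\delta)}{n\epsilon^2},\qquad T_2=\frac{\log(n/\delta)}{n^3\epsilon^4\sqrt{\log n}},\qquad T_3=\frac{\log(n/\delta)}{n^{11/2}\epsilon^6},\qquad T_4=\frac{\log(1/\delta)}{n^2\epsilon^4\log n}.$$

**Theorem 1.** *For all $n\ge3$, $0<\epsilon\le1$, and $0<\delta\le1/3$,*

$$N_{\rm all}(n,\epsilon,\delta)\asymp 1+T_1+T_2+T_3 .$$

No relation among $n$, $\epsilon$, and $\delta$ is assumed. The theorem and its proof have several consequences:

- Slate size matters. Under Gumbel noise, the total number of items used by a balanced Permutation test varies with $n$ by at most a factor of 2 in the limit of ref. 2. In the worst case, at fixed $\delta$, the total falls from order $\epsilon^{-6}$ to order $\epsilon^{-2}$ as slates grow.
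- The test that is worst under Gumbel noise is optimal among tests with bounded slates. The Unspecified Tetrad test attains the rate $\epsilon^{-6}\log(1/\delta)$, and so does asking for the best of three. This bounded case uses only ingredients from refs. 3–5.
- Large slates help only if the question is rich enough. For $\epsilon\le1/8$, tests that ask only for the best item need order $\epsilon^{-6}\log(1/\delta)$ trials, however large the slate (*SI Appendix*, section 5).

One might suspect that the high powers of $1/\epsilon$ arise only because $F$ and $G$ may cross. The next theorem shows how much remains when they do not.

**Theorem 2.** *For all $n\ge3$, $0<\epsilon\le1$, and $0<\delta\le1/3$,*

$$N_{\rm ord}(n,\epsilon,\delta)\asymp 1+T_1+T_1^{1/3}T_2^{2/3}+\min(T_3,T_4).$$

If raters reported numerical scores, the sample complexity in both settings would be $\asymp1+T_1$. The two theorems reach this benchmark at the same slate size.

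**Corollary 3.** *Fix $\delta\le1/3$ and let $\epsilon\to0$ with $n=n(\epsilon)\ge3$. Each of $N_{\rm all}$ and $N_{\rm ord}$ is $O(1+T_1)$ if and only if $n=\Omega\big(\epsilon^{-1}\log^{1/4}(1/\epsilon)\big)$.*

## Rates Compared

Table 1 summarizes the theorems when the slate size is a power of $1/\epsilon$.

**Table 1.** The exponent $\gamma$ in $N=\epsilon^{-\gamma+o(1)}$, for $n\asymp\epsilon^{-\alpha}$ and fixed $\delta$.

| Range of $\alpha$ | Arbitrary alternatives | Ordered alternatives | Numerical scores |
|---|---|---|---|
| $[0,4/7]$ | $6-11\alpha/2$ | $4-2\alpha$ | $2-\alpha$ |
| $[4/7,4/5]$ | $6-11\alpha/2$ | $6-11\alpha/2$ | $2-\alpha$ |
| $[4/5,16/19]$ | $4-3\alpha$ | $6-11\alpha/2$ | $2-\alpha$ |
| $[16/19,1]$ | $4-3\alpha$ | $(10-7\alpha)/3$ | $2-\alpha$ |
| $[1,2]$ | $2-\alpha$ | $2-\alpha$ | $2-\alpha$ |

The terms have an informal explanation. An item's rank reveals its quantile only to within about $n^{-1/2}$. A difference spread over a wider range of quantiles survives averaging across slates and costs $T_1$. Deconvolution extends this down to width about $(n\log n)^{-1/2}$. A narrower difference can vanish from the average, so it must be found from pairs of items within a slate, which costs $T_2$. A difference of width about $\epsilon$ can be invisible until three items land in it, which costs $T_3$.

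For ordered alternatives, a narrow difference can be hidden only on top of a broad one, and the broad one is itself detectable. This gives the two new terms in *Theorem 2*.

## Discussion

These bounds measure what a noise model is worth. Under Gumbel noise, paired comparisons are already within a constant factor of numerical scores. With only the promise that B dominates A, the same efficiency requires slates of size about $1/\epsilon$.

The results are worst-case statements, and we have not optimized the constants. They do not cover questions about perceived distances between items, or raters whose accuracy declines on large slates. Such costs can be weighed against the formulas above, which hold for every $n\ge3$.

---

# SI Appendix

## 1. Preliminaries

The letters $c,C$ and the symbols $\lesssim,\gtrsim$ refer to positive universal constants, and $n_0$ is a sufficiently large universal constant. Put $\Lambda=\log(1/\delta)$ and $\Lambda'=\log(n/\delta)$, so that $1\le\Lambda\le\Lambda'\le2\Lambda\log n$.

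In a *random slate*, each of the $n$ items independently has label $+1$ (from A) or $-1$ (from B), with equal probability. Let $H=(F+G)/2$. The *position* of an item with score $x$ is $H(x)$. Positions are uniform on $[0,1]$ and almost surely have the same order as the scores.

Let $h(u)\in[-1,1]$ be the mean label at position $u$, and put

$$D(u)=\int_0^uh,\qquad \eta=\|D\|_\infty .$$

Then $D(H(x))=(F(x)-G(x))/2$. So the degree of difference is $2\eta$, and the alternatives are ordered exactly when $D\ge0$. The function $D$ is 1-Lipschitz and vanishes at 0 and 1. Every such function occurs, by taking $F(u)=u+D(u)$ and $G(u)=u-D(u)$.

Extend $D$ by zero outside $[0,1]$, and let $\omega(w)=\max_{|x-y|\le w}|D(x)-D(y)|$. We use the standard inequality $\omega(t)\le(1+t/w)\,\omega(w)$.

Let $U_{(1)}<\dots<U_{(n)}$ be the positions in a random slate, and let $Y_1,\dots,Y_n$ be the corresponding labels. Given the positions, the $Y_i$ are independent with means $h(U_{(i)})$. Under the null hypothesis they are independent fair signs.

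## 2. Upper Bounds for Bounded Slates

Show the slate AAB or ABB, each with probability $1/2$. The odd item is the best with probability

$$\tfrac12\int_0^1\big[(u-D)^2(1+h)+(u+D)^2(1-h)\big]du=\tfrac13+2\int_0^1D^2 .$$

Similarly, the partition in the Tetrad test matches the sources with probability $\frac13+8\int D^2$ (3). The Lipschitz property gives $\int D^2\ge2\eta^3/3$. By Hoeffding's inequality, either test needs only $O(\Lambda\epsilon^{-6})$ trials.

If $D\ge0$, then B wins a paired comparison with probability $\frac12+2\int D\ge\frac12+2\eta^2$, so $O(\Lambda\epsilon^{-4})$ trials suffice. This proves both upper bounds for $3\le n<n_0$.

## 3. Upper Bounds for Large Slates

In this section $n\ge n_0$ and all slates are random. A test *detects* a condition on $D$ if it says "different" with probability at most $\delta$ under the null, and with probability at least $1-\delta$ under the condition. Running a bounded number of tests detects the disjunction of their conditions, at a constant-factor cost.

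### 3.1. Walk and window statistics

Let $S_i=Y_1+\dots+Y_i$. For $1\le i<n$, let $s_i=\mathbb ES_i/n$. An item is among the lowest $i$ exactly when it lies below the $i$th lowest of the other $n-1$ items. Therefore

$$s_i=\int_0^1b_iD,$$

where $b_i$ is the ${\rm Beta}(i,n-i)$ density. This density has mean $i/n$ and variance at most $1/n$.

**Lemma 1.** *For $a>0$, the condition $\max_i|s_i|\ge a$ can be detected with $O(1+\Lambda/(na^2))$ trials.*

*Proof.* Sum $S_i$ over $N$ trials, and say "different" if some sum has absolute value at least $Nna/2$. Under the null, these sums lie on one simple random walk with $Nn$ steps, obtained by listing all signs in order of rank. The maximal form of Hoeffding's inequality bounds the error by $2e^{-Nna^2/8}$.

Under the condition, fix $i$ with $|s_i|\ge a$. Changing one of the $Nn$ independent items changes the sum by at most 2. McDiarmid's inequality bounds the error by $e^{-Nna^2/8}$. ∎

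**Lemma 2.** *For $a\ge n^{-2/3}$, the condition $\eta\ge a$ can be detected with $O(1+\Lambda/(na^2))$ trials.*

*Proof.* Choose $i/n$ within $1/n$ of a maximizer of $|D|$. Then $\eta\le|s_i|+C\omega(n^{-1/2})$. By Lemma 1, it remains to detect $\omega(n^{-1/2})\ge ca$.

Let $R=\max_{|i-j|\le2\sqrt n}|S_j-S_i|$, where $S_0=0$. Under the null, $\mathbb ER\lesssim n^{1/4}\sqrt{\log n}$. Under the condition, the labels in some interval of length at most $n^{-1/2}$ have a sum whose mean has absolute value at least $cna$. That interval holds more than $2\sqrt n$ items with probability at most $e^{-\sqrt n/3}$. Hence $\mathbb ER\ge cna-ne^{-\sqrt n/3}$.

Since $na\ge n^{1/3}$, the two means are separated by a constant multiple of $na$. Changing one item changes $R$ by at most 4. McDiarmid's inequality, applied to the average of $R$ over the trials, gives error at most $e^{-cNna^2}$. ∎

We next improve the resolution beyond $n^{-1/2}$. Let $d=\lfloor\kappa\sqrt{n\log n}\rfloor$, where $\kappa$ is a small universal constant fixed in Lemma 3. Since $n\ge n_0$, we may assume $\sqrt n\le d\le n-2$.

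Let $r$ be the largest odd integer at most $d/4$. Define the Jackson kernel $J(t)\propto(\sin(r\arcsin t)/t)^4$ on $[-1,1]$, normalized to have integral 1. It is a nonnegative polynomial of degree at most $d$. The quantity $|\sin(r\arcsin t)/t|$ is at most $\min(r,1/|t|)$, and it is at least $r/2$ for $|t|\le1/d$. It follows that $\int|t|J\lesssim1/d$, and that $J(t)\gtrsim d$ for $|t|\le1/d$.

Put $\tilde D(x)=\int_0^1J(u-x)D(u)\,du$ for $x\in[0,1]$. Then

$$\|\tilde D\|_\infty\le\eta\le\|\tilde D\|_\infty+C\omega(1/d).\tag{S1}$$

**Lemma 3.** *Let $\Delta=\max_{|i-j|\le\sqrt n}|s_i-s_j|$. Then $\|\tilde D\|_\infty\le\max_i|s_i|+Cn^{1/20}\Delta$.*

*Proof.* Consider the self-adjoint Bernstein–Durrmeyer operator

$$\mathcal Mf=\frac1{n-1}\sum_{i=1}^{n-1}b_i\int_0^1b_if .$$

We use two published facts.

- With $m=n-2$, the Legendre polynomial of degree $k\le m$ on $[0,1]$ is an eigenfunction of $\mathcal M$ with eigenvalue $\frac{m!\,(m+1)!}{(m-k)!\,(m+k+1)!}$ (10).
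- Polynomials $p$ of degree at most $d$ satisfy the Markov–Bernstein inequality $\|p'\|_1+\|u(1-u)p''\|_1\le Cd^2\|p\|_1$ on $[0,1]$ (11).

By telescoping, the eigenvalue equals $\prod_{j>m}\big(1-\frac{k(k+1)}{j(j+1)}\big)$. The operator $\mathcal Lp=-(u(1-u)p')'$ has the same eigenfunctions, with eigenvalues $k(k+1)$. So on polynomials of degree at most $d$, with the $L^1$ norm,

$$\mathcal M=\prod_{j>m}\Big({\rm Id}-\frac{\mathcal L}{j(j+1)}\Big),\qquad\|\mathcal L\|\le Cd^2 .$$

Inverting each factor by a Neumann series gives $\|\mathcal M^{-1}\|\le\exp(2Cd^2/(n-1))$ on this space. We choose $\kappa$ so that this is at most $n^{1/20}$.

Fix $x$, and put $p=J(\cdot-x)$ and $q=\mathcal M^{-1}p$. Then $\|p\|_1\le1$ and $\|q\|_1\le n^{1/20}$. Self-adjointness gives

$$\tilde D(x)=\int p\,\mathcal MD+\int q\,(\mathcal MD-\mathcal M^2D).$$

Now $\mathcal MD(u)=\mathbb Es_I$, where $I-1\sim{\rm Bin}(n-2,u)$. So the first integral is at most $\max_i|s_i|$ in absolute value. Also $\mathcal M^2D(u)=\mathbb Es_{I'}$, where we draw $V$ from $b_I$ and then $I'-1\sim{\rm Bin}(n-2,V)$. Since $\mathbb E|I-I'|\lesssim\sqrt n$, we have $\|\mathcal MD-\mathcal M^2D\|_\infty\lesssim\Delta$. ∎

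**Lemma 4.** *For $a>0$, the condition $\|\tilde D\|_\infty\ge a$ can be detected with $O(1+\Lambda/(na^2))$ trials.*

*Proof.* If $a\ge n^{-2/3}$, use Lemma 2. Otherwise, run Lemma 2 with threshold $n^{-2/3}$ and Lemma 1 with threshold $a/2$. By Lemma 3, it remains to detect the case where $\eta\le n^{-2/3}$ and

$$|\mathbb E(S_j-S_i)|\ge c\,a\,n^{19/20}\quad\text{for some }1\le i<j<n\text{ with }k:=j-i\le\sqrt n .$$

Condition on $U_{(i)}$ and $U_{(j+1)}$, and call their difference $\Gamma$. The $k$ items between them are independent, with mean label at most $2\eta/\Gamma$ in absolute value. Since $\Gamma\sim{\rm Beta}(k+1,n-k)$, we have $k(k-1)\mathbb E\Gamma^{-2}=n(n-1)$ for $k\ge2$. Hence

$$\mathbb E(S_j-S_i)^2\le k+4n^2\eta^2\le5n^{2/3}.$$

This bound also holds for $k=1$ and under the null.

Estimate each of these at most $n^2$ means by a median of means, with accuracy $ca\,n^{19/20}/3$ and failure probability $\delta/n^2$. The number of trials is

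$$O\Big(\Lambda'\Big(1+\frac{n^{-7/30}}{na^2}\Big)\Big).$$

Since $1/(na^2)\ge n^{1/3}$ and $\Lambda'\le2\Lambda\log n$, this is $O(\Lambda/(na^2))$. ∎

### 3.2. Collision statistics

**Lemma 5.** *For $0<a\le n^{-2/3}$ and $0<w\le n^{-1/2}$, the condition $\omega(w)\ge a$ can be detected with*

$$O\Big(\frac{\Lambda}{na^2}+\frac{\Lambda'w}{n^{5/2}a^4}+\frac{\Lambda'}{n^{11/2}a^6}\Big)\ \textit{trials.}$$

*Proof.* Let $m$ be the largest power of two at most $n/3$. Let $k_0$ be the largest power of two at most $\min(1/w,m)$. Then $k_0\ge\sqrt n/2$ and $w\le1/k_0\lesssim w+1/n$.

*Step 1: a scale at which $D$ varies.* Take $x,y\in[0,1]$ with $|x-y|\le w$ and $D(y)\ge D(x)+a$. Let $D^*$ be $D$ clipped to the range $[D(x),D(x)+a]$. Choose an interval $I_{k_0}\subseteq[0,1]$ of length $1/k_0$ containing $x$ and $y$. At one of these two points, call it $z$, the value of $D^*$ differs from its mean on $I_{k_0}$ by at least $a/2$.

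Halve the interval repeatedly, keeping $z$, to obtain intervals $I_k$ of length $1/k$ for $k=k_0,2k_0,\dots,m$. Let $v_k$ be the variance of $D^*$ at a uniform point of $I_k$. The means on $I_k$ and $I_{2k}$ differ by at most $\sqrt{v_k}$.

If $\sum_k\sqrt{v_k}\ge a/4$, then $v_k\gtrsim a^2\sqrt{k_0/k}$ for some $k$. Otherwise, $D^*(z)$ differs from the mean on $I_m$ by at least $a/4$, and the Lipschitz property gives $v_m\gtrsim a^2\min(1,ma)$. So there is a scale $k$, with $v=v_k$, such that

$$v\gtrsim a^2\sqrt{k_0/k},\qquad\text{or else}\qquad k=m\ \text{ and }\ v\gtrsim na^3.\tag{S2}$$

*Step 2: the statistic.* For each dyadic $k\in[k_0,m]$, designate in advance three disjoint groups of items in every slate: $k$ *rulers*, $m$ *locators*, and $m$ *probes*. A *cell* is an interval between consecutive rulers. For $r\in\{0,\dots,m\}$, a cell is *selected* if the number of locators below its left endpoint is within $5\sqrt m$ of $r$.

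Take a block of $N_0$ slates. Let $Q=Q_{k,r}$ be the sum of the products of labels over all ordered pairs of distinct probes that share a slate and a selected cell. It can be computed from the rankings.

Let $p_e$ be the length of a selected cell $e$, and let $d_e$ be the increment of $D$ across it. Put $P=\sum p_e^2$ and $Z=\sum d_e^2$, summing over the whole block. Condition on the rulers and locators. The variance formula for a U-statistic of order two gives

$$\mathbb EQ=m(m-1)Z,\qquad{\rm Var}\,Q\le2m^2P+4m^3\sum p_ed_e^2\le2m^2P+4m^3\sqrt P\,Z.\tag{S3}$$

The number of locators below a ruler is uniform on $\{0,\dots,m\}$. Given that ruler and the locators, the gap to the next ruler has second moment at most $2/k^2$. So $\mathbb EP\le22N_0/(k\sqrt m)$.

Put $P_0=440N_0/(k\sqrt m)$, and *flag* $(k,r)$ if $Q\ge10m\sqrt{P_0}$. Under the null, Eq. S3 and Chebyshev's inequality show that a flag has probability at most $10^{-3}$.

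*Step 3: power.* Take $k$ from Eq. S2. Let $r$ be the integer nearest to $m$ times the left endpoint of $I_k$. Exactly two rulers fall in $I_k$ with probability at least $1/(2{\rm e})$. Independently, the locator counts at both ends of $I_k$ are within $5\sqrt m$ of $r$ with probability at least $7/8$, by Chebyshev's inequality and $m/k\le2\sqrt m$.

When both events occur, the two rulers $V,V'$ are independent uniform points of $I_k$, and they bound a selected cell. This cell contributes at least $(D^*(V)-D^*(V'))^2$ to $Z$. So $Z$ is at least a sum of $N_0$ independent, identically distributed variables in $[0,a^2]$, each with mean at least $cv$. If $N_0\ge Ca^2/v$, then $Z\gtrsim N_0v$ with probability at least $0.95$. Also $P\le P_0$ with probability at least $0.95$.

Suppose in addition that $N_0\ge C/(m^{5/2}kv^2)$. On these two events, $mZ$ then exceeds a large constant multiple of $\sqrt{P_0}$, and Eq. S3 gives a flag with conditional probability at least $0.95$. By Eq. S2, both requirements on $N_0$ hold for

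$$N_0=\Big\lceil C\Big(n^{1/4}+\frac1{na}+\frac1{k_0n^{5/2}a^4}+\frac1{n^{11/2}a^6}\Big)\Big\rceil .$$

*Step 4: repetition.* Use $O(\Lambda')$ blocks, and say "different" if some $(k,r)$ is flagged in a majority of them. There are at most $n^2$ pairs $(k,r)$, so both errors are at most $\delta$.

Since $a\le n^{-2/3}$, we have $\Lambda'(n^{1/4}+1/(na))\lesssim\Lambda/(na^2)$. Substituting $1/k_0\lesssim w+1/n$ leaves one extra term, $\Lambda'/(n^{7/2}a^4)$. It is at most a constant times the geometric mean of the first and last terms in the lemma. ∎

### 3.3. The upper bounds in Theorems 1 and 2

We must detect $\eta\ge\epsilon/2$. If $\epsilon/2\ge n^{-2/3}$, Lemma 2 does so with $O(1+T_1)$ trials. Assume otherwise.

By Eq. S1, either $\|\tilde D\|_\infty\ge\epsilon/4$ or $\omega(1/d)\ge c\epsilon$, where we may take $c\le1/2$. Lemmas 4 and 5 give $N_{\rm all}\lesssim1+T_1+T_2+T_3$.

Now let $D\ge0$, and fix $0<\theta\le1$. If $\omega(\theta/d)<\epsilon/4$, then $D\ge\epsilon/4$ within distance $\theta/d$ of its maximizer. Since $J\gtrsim d$ on $[-1/d,1/d]$, this gives $\|\tilde D\|_\infty\gtrsim\theta\epsilon$. Lemmas 4 and 5 therefore give

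$$N_{\rm ord}\lesssim1+T_1/\theta^2+\theta T_2+T_3 .$$

Taking $\theta=\min(1,(T_1/T_2)^{1/3})$ gives the bound $1+T_1+T_1^{1/3}T_2^{2/3}+T_3$.

Alternatively, take $\theta=\min(1,d\epsilon/8)$. Then $\omega(\theta/d)<\epsilon/4$ holds automatically, and Lemma 4 alone gives $N_{\rm ord}\lesssim1+T_1+T_4$. The better of these two bounds proves the claim. ∎

## 4. Lower Bounds

The null instance is always the uniform distribution on $[0,1]$.

### 4.1. The first term, and reduction to random slates

Take $D(u)=\epsilon\min(u,1-u)$. These alternatives are ordered, and their densities take the values $1\pm\epsilon$. Even if scores are revealed, each item contributes relative entropy at most $\epsilon^2$ against the null. The chain rule and data processing give

$$Nn\epsilon^2\ge(1-2\delta)\log\frac{1-\delta}{\delta}\gtrsim\Lambda .$$

So every test has $N\gtrsim1+T_1$.

By taking a majority over a bounded number of repetitions, we may assume $\delta\le10^{-4}$. Draw $2N$ random slates of size $n'=C_0n$, where $C_0\ge n_0$ is a large constant. Suppose that a slate has at least $n$ items of each label. Then its sign sequence can simulate any trial of the original test, by choosing the required numbers of items of each label uniformly at random.

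Fewer than $N$ slates have this property with probability at most $4^N(2e^{-n'/8})^N$. This is at most $\delta$ for large $C_0$, because $Nn\gtrsim\Lambda$. Replacing $(n,\delta)$ by $(n',2\delta)$ changes each $T_i$ by a constant factor.

From now on, therefore, $n\ge n_0$, $\delta\le10^{-3}$, and the test sees the sign sequences of $N$ independent random slates.

### 4.2. Likelihood ratios

The likelihood ratio of one sign sequence against the null is

$$L_h=\sum_{X\subseteq[n]}\Big(\mathbb E\prod_{i\in X}h(U_{(i)})\Big)Y_X,\qquad Y_X=\prod_{i\in X}Y_i .$$

Norms and inner products of functions of $Y$ are taken under the null, where the $Y_X$ are orthonormal. Write $L_h^{=1}$ and $L_h^{\ge2}$ for the parts with $|X|=1$ and $|X|\ge2$. The first lemma is a form of the second-moment method for mixtures (12).

**Lemma 6.** *Suppose that a test must detect each of $M$ alternatives, with likelihood ratios $L_j=1+p_j+r_j$. Suppose also that the $p_j$ are pairwise orthogonal, $\|p_j\|^2\le\mu$, and $\|r_j\|^2\le\nu$. Then*

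$$N\ge\tfrac18\min\big(\Lambda/\nu,\ \log(M/\delta)/\mu\big).$$

*Proof.* Bessel's inequality gives $\sum_j\langle p_j,r_k\rangle^2\le\mu\nu$ for each $k$. So, outside a fraction $3M^{-1/2}$ of the pairs $(j,k)$,

$$\langle L_j-1,L_k-1\rangle\le\nu+2\sqrt{\mu\nu}\,M^{-1/4}\le2\nu+\mu M^{-1/2}.$$

For every pair, this inner product is at most $2\mu+2\nu$.

If the conclusion fails, the likelihood ratio of the uniform mixture over $N$ trials has second moment

$$M^{-2}\sum_{j,k}\langle L_j,L_k\rangle^N\le e^{(3\Lambda+1)/8}+3M^{-1/4}e^{\Lambda/2}\le5\delta^{-1/2}.$$

By Cauchy–Schwarz, a valid test forces this moment to be at least $(1-\delta)^2/\delta$. This is a contradiction for $\delta\le10^{-3}$. ∎

Put $\rho=n^{-1/4}$. Each construction below has a center $x$. We let $x$ range over $M\asymp n^{1/4}$ points of $[2/5,3/5]$, spaced $7\rho$ apart. Thus $\log(M/\delta)\asymp\Lambda'$.

The windows $W=\{i:|i/n-x|\le3\rho\}$ are disjoint for different centers. Let $\Pi$ be the projection onto the span of the $Y_X$ with $\emptyset\ne X\subseteq W$. Different centers give orthogonal ranges.

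Let $q_i(u)=n\Pr[{\rm Bin}(n-1,u)=i-1]$ be the density of $U_{(i)}$. Standard binomial estimates give

$$q_i\lesssim\sqrt n\ \text{ on }[\tfrac14,\tfrac34],\qquad q_i+|q_i'|\lesssim e^{-c\sqrt n}\ \text{ on }[x-\rho,x+\rho]\text{ for }i\notin W.\tag{S4}$$

**Lemma 7.** *Let $|f|\le1$ have integral zero and be supported on an interval of length $\ell\le1/n$ centered at $x$. Then $L_f=1+E_2+E_3$, where $E_2$ is linear in $Y$ and*

$$\|E_3\|^2\lesssim(n\ell)^6/\sqrt n,\qquad\|E_3-\Pi E_3\|^2\lesssim(n\ell)^6e^{-c\sqrt n}.$$

*If $D(u)=\int_0^uf$ also has integral zero, then $E_2=0$.*

*Proof.* Let $\pi_k\le(n\ell)^k/k!$ be the probability that exactly $k$ items lie in the interval. Given $k$, the number $j$ of items to its left has a binomial law $\pi_{j|k}$, with parameters $n-k$ and $x+O(1/n)$. Labels outside the interval are fair. Hence

$$L_f-1=\sum_k\pi_k\sum_j\pi_{j|k}\,\xi_k(Y_{j+1},\dots,Y_{j+k}),$$

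where $1+\xi_k$ is the likelihood ratio of the $k$ labels inside. Each $\xi_k$ has mean zero, and $\|\xi_k\|^2\le2^k$.

Direct integration gives $\xi_0=\xi_1=0$ and $\xi_2(y,y')=2\ell^{-2}(\int D)(y-y')$. Let $E_2$ be the term $k=2$, and let $E_3$ be the sum over $k\ge3$.

For fixed $k$, summands whose indices $j$ differ by at least $k$ are orthogonal. Also $\sum_j\pi_{j|k}^2\lesssim(n-k+1)^{-1/2}\le\sqrt{k/n}$. Therefore

$$\|E_3\|\lesssim\sum_{k\ge3}\frac{(n\ell)^k}{k!}\big(2^kk\sqrt{k/n}\big)^{1/2}\lesssim(n\ell)^3n^{-1/4}.$$

For $k\le\rho n$, the ranks $j+1,\dots,j+k$ lie in $W$ except with conditional probability $O(e^{-c\sqrt n})$. The terms with $k>\rho n$ have total norm $O((n\ell)^3e^{-c\sqrt n})$. The triangle inequality gives the second estimate. ∎

**Lemma 8.** *Suppose that $|f|+|g|\le\varphi$ and $n\|\varphi\|_2^2\lesssim1$. Then*

$$\|L^{\ge2}_{f+g}-L^{\ge2}_f\|^2\lesssim\max_i\mathbb E\varphi(U_{(i)})\cdot n\|\varphi\|_1\cdot n\|g\|_2^2 .$$

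*Proof.* A subscript $i$ denotes evaluation at $U_{(i)}$. Let $|X|=t\ge2$. By telescoping, the coefficient of $Y_X$ in the difference has absolute value at most

$$\sum_{j\in X}\mathbb E\Big[|g_j|\prod_{l\in X\setminus\{j\}}\varphi_l\Big].$$

For each $j$, choose $i=i(j)\in X\setminus\{j\}$. Two applications of Cauchy–Schwarz bound the squared coefficient by

$$t\sum_{j\in X}\mathbb E\varphi_i\cdot\mathbb E\Big[\varphi_i\,g_j^2\prod_{l\in X\setminus\{i,j\}}\varphi_l^2\Big].$$

Bound $\mathbb E\varphi_i$ by its maximum. Then sum over all $X$ of size $t$ and all ordered pairs $i\ne j$ in $X$. The resulting sum is symmetric in the positions, so we may compute its mean from the unsorted, independent positions. This mean is at most

$$n\|\varphi\|_1\cdot n\|g\|_2^2\cdot\frac{(n\|\varphi\|_2^2)^{t-2}}{(t-2)!}.$$

Multiply by $t$ and sum over $t\ge2$. ∎

### 4.3. A peak that is almost invisible to linear statistics

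We take a triangular peak and remove its low frequencies. Put $K=40\sqrt{n\log n}$. Let the width $w$ satisfy

$$2\epsilon\le w\le c_0/K,\qquad n\epsilon^2\le w,\tag{S5}$$

where $c_0$ is a small constant. Put $\beta=\epsilon wK\le c_0\epsilon$.

Fix a real, even Schwartz function $\psi$ whose Fourier transform takes values in $[0,1]$ and equals 1 on $[-1,1]$. Let $\chi$ equal 1 for $|u-x|\le\rho/2$, equal 0 for $|u-x|\ge\rho$, and be linear in between. Define

$$\tau(u)=\epsilon\,(1-|u-x|/w)_+,\qquad\sigma=\tau*\big(K\psi(K\,\cdot)\big),$$

$$D_{\rm all}=\tau-\chi\sigma,\qquad D_{\rm ord}=D_{\rm all}+C_1\beta\min(u,1-u).$$

Write $f=\tau'$ and $g=-(\chi\sigma)'$, and let $z=\pm C_1\beta$ be the derivative of the added background. The derivatives of $D_{\rm all}$ and $D_{\rm ord}$ are $f+g$ and $f+g+z$.

Since $\int\tau=\epsilon w$ and $w\le1/K$,

$$|\sigma(u)|+|\sigma'(u)|/K\lesssim\beta\,(1+K|u-x|)^{-100}.\tag{S6}$$

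Choose $C_1$ large, so that $D_{\rm ord}\ge0$. We have $|f|\le1/2$ and $|g|\lesssim\beta K\le c_0^2$. For small $c_0$, both $D_{\rm all}$ and $D_{\rm ord}$ are therefore 1-Lipschitz and at least $\epsilon/2$ at $x$. So they define alternatives with degree of difference at least $\epsilon$, and the second pair is ordered.

We also have $\|f\|_1=2\epsilon$, $\|f\|_2^2=2\epsilon^2/w$, $\|g\|_1\lesssim\beta$, and $\|g\|_2^2\lesssim\beta^2K\le\epsilon^2/w$. Take $\varphi=|f|+|g|+|z|$. By Eqs. S4 and S5, it satisfies $n\|\varphi\|_2^2\lesssim1$, $\|\varphi\|_1\lesssim\epsilon$, and $\max_i\mathbb E\varphi(U_{(i)})\lesssim\sqrt n\,\epsilon$. Three applications of Lemma 8 give

$$\|L^{\ge2}_{f+g}\|^2\lesssim\frac{n^{5/2}\epsilon^4}{w},\qquad\|L^{\ge2}_{f+g}-L^{\ge2}_f\|^2\lesssim n^{5/2}\epsilon^2\beta^2K,\qquad\|L^{\ge2}_{f+g+z}-L^{\ge2}_{f+g}\|^2\lesssim n^{5/2}\epsilon^2\beta^2.\tag{S7}$$

The background changes each linear coefficient by at most $C_1\beta$. Hence

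$$\|L_{f+g+z}-L_{f+g}\|^2\lesssim n\beta^2\qquad\text{whenever }n^{3/2}\epsilon^2\lesssim1.\tag{S8}$$

**Lemma 9.** $\|L^{=1}_{f+g}\|^2\lesssim\beta^2n^{-21}$.

*Proof.* It suffices to show that $|\int(f+g)q_i|\lesssim\beta n^{-11}$ for every $i$. For $i\notin W$, integrate by parts and use Eq. S4 together with $\|D_{\rm all}\|_1\lesssim\epsilon w$.

Let $i\in W$, so that $i/n\in[1/3,2/3]$. By Eq. S6, the function $f+g$ differs from $(\tau-\sigma)'$ by at most $C\beta K(K\rho)^{-100}\lesssim\beta n^{-11}$. The Fourier transform of $(\tau-\sigma)'$ vanishes for $|t|\le K$ and is bounded by $|t|\epsilon w$. By Plancherel's theorem, it remains to prove that

$$\int_K^\infty t\,|\hat q_i(t)|\,dt\lesssim n^{-11},\qquad\text{where }\hat q_i(t)=\int_0^1q_i(u)e^{{\rm i}tu}du .$$

The density $q_i$ is a constant multiple of $u^{i-1}(1-u)^{n-i}$. Move the path of integration to $u+{\rm i}yu(1-u)$, with $y=K/(8n)$. The modulus of each of the $n-1$ linear factors grows by a factor of at most $\sqrt{1+y^2}$, and so does the length element. With $V=U_{(i)}(1-U_{(i)})$, this gives $|\hat q_i(t)|\le e^{ny^2/2}\,\mathbb Ee^{-tyV}$. Integrating in $t$,

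$$\int_K^\infty t\,|\hat q_i(t)|\,dt\lesssim n\,e^{ny^2/2}\,\mathbb E\big[V^{-2}e^{-KyV}\big].$$

Here $e^{ny^2/2}=n^{12.5}$. On the event $V\ge1/8$, we have $e^{-KyV}\le n^{-25}$. The complementary event has probability at most $e^{-cn}$, and $\mathbb EV^{-4}\lesssim1$. Its contribution is exponentially small by Cauchy–Schwarz. ∎

### 4.4. The lower bounds in Theorems 1 and 2

We apply Lemma 6 four times, with $x$ ranging over the $M$ centers. Each time, $p$ lies in the range of $\Pi$, and $r$ is the rest of $L-1$. Since $\Lambda'\lesssim n\Lambda$, the lemma has the following form:

$$\text{if }\ \|p\|^2\lesssim\mu\ \text{ and }\ \|r\|^2\lesssim\mu/n+\nu_0,\quad\text{then}\quad N\gtrsim\min(\Lambda'/\mu,\ \Lambda/\nu_0).$$

We read $\Lambda/0$ as infinity.

**Narrow differences.** Suppose that $n\epsilon\le1/4$, and put $\mu=n^{11/2}\epsilon^6$.

(a) Let $h$ equal $+1,-1,-1,+1$ on four consecutive intervals of length $\epsilon$ around $x$, and zero elsewhere. This is the pattern of ref. 5. It has $\eta=\epsilon$ and $\int D=0$. Apply Lemma 7, with $p=\Pi E_3$ and $\nu_0=0$. This gives $N_{\rm all}\gtrsim T_3$.

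(b) Use $D_{\rm ord}$ with $w=2\epsilon$, which satisfies Eq. S5, and let $p=\Pi L_f^{\ge2}$. Lemma 7 gives $\|p\|^2\lesssim\mu$ and $\|L_f^{\ge2}-p\|^2\lesssim\mu/n$. The second bound in Eq. S7 is of order $n^4\epsilon^6\log^{3/2}n\lesssim\mu/n$. By Lemma 9 and Eq. S8, the remaining terms have squared norm $O(\nu_0)$, where $\nu_0=n\beta^2\asymp n^2\epsilon^4\log n$. This gives $N_{\rm ord}\gtrsim\min(T_3,T_4)$.

**Wider differences.** Suppose that $T_2\ge T_1$ and $\epsilon\ge n^{-2}$. Since $T_2/T_1\le2\sqrt{\log n}/(n\epsilon)^2$, we have $n\epsilon\le2\log^{1/4}n$. So Eq. S8 applies.

For $(T_1/T_2)^{1/3}\le\theta\le1$, put $w=c_0\theta/K$. Then $w\gtrsim n^{1/6}\epsilon^{2/3}/\log n$, which implies Eq. S5 for $n\ge n_0$. Put

$$p=\Pi L^{\ge2}_{f+g},\qquad\mu=n^{5/2}\epsilon^4/w\asymp\Lambda'/(\theta T_2).$$

Eq. S7 gives $\|p\|^2\lesssim\mu$.

If $X$ contains an index $i\notin W$, the product $\prod_{l\in X}(f+g)(U_{(l)})$ vanishes unless $|U_{(i)}-x|\le\rho$. By Cauchy–Schwarz and Eq. S4, its squared mean is at most $Ce^{-c\sqrt n}$ times the mean of its square. Summing over $X$ as in Lemma 8, and using $w\ge n^{-2}$, gives

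$$\|L^{\ge2}_{f+g}-p\|^2\lesssim e^{-c\sqrt n}(n\epsilon^2/w)^2\lesssim\mu/n .$$

Lemma 9 and $\epsilon\ge n^{-2}$ give $\|L^{=1}_{f+g}\|^2\lesssim\mu/n$ as well.

(c) Use $D_{\rm all}$ with $\theta=1$ and $\nu_0=0$. This gives $N_{\rm all}\gtrsim T_2$.

(d) Use $D_{\rm ord}$ with $\theta=(T_1/T_2)^{1/3}$. By Eq. S8, we may take $\nu_0=n\beta^2\asymp n\theta^2\epsilon^2$. This gives

$$N_{\rm ord}\gtrsim\min(\theta T_2,\ T_1/\theta^2)=T_1^{1/3}T_2^{2/3}.$$

**The remaining parameters.** In each case not yet covered, the term in question is dominated by a bound already proved.

- If $n\epsilon>1/4$, then $T_3\lesssim T_1$.
- If $T_2<T_1$, then $T_2$ and $T_1^{1/3}T_2^{2/3}$ are both at most $T_1$.
- If $T_2\ge T_1$ and $\epsilon<n^{-2}$, then $T_1^{1/3}T_2^{2/3}\le T_2\le T_3$. Also $T_1^{1/3}T_2^{2/3}/T_4\lesssim n^{-1/3}\log^{4/3}n\lesssim1$. So (a) and (b) suffice.

Together with section 4.1, this proves both lower bounds. ∎

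## 5. Consequences

*Numerical scores.* The upper bound $O(1+T_1)$ follows by applying the Dvoretzky–Kiefer–Wolfowitz inequality (13) to each alternative. That inequality says that the empirical distribution function of $m$ samples has uniform error above $t$ with probability at most $Ce^{-2mt^2}$. The matching lower bound is in section 4.1.

*Proof of Corollary 3.* For fixed $\delta$, we have $T_2/T_1\asymp\sqrt{\log n}/(n\epsilon)^2$. The right side decreases in $n$. For any fixed $\lambda>0$, it tends to $\lambda^{-2}$ at $n=\lambda\epsilon^{-1}\log^{1/4}(1/\epsilon)$.

So if $n$ is at least of this order, then $T_2=O(T_1)$. Also $T_3=O(T_1)$, because $n\epsilon>1/4$. If instead $n=o(\epsilon^{-1}\log^{1/4}(1/\epsilon))$ along a subsequence, then $T_1\to\infty$ and $T_2/T_1\to\infty$ along it. Both theorems then exceed $1+T_1$ by an unbounded factor. ∎

*Asking only for the best item.* Let $\epsilon\le1/8$, and use the pattern in (a), centered at $1/2$. Consider a slate with $t$ items and any composition. The assignment of items to the regions below, inside, and above the pattern has the same law as under the null. Given this assignment, the best item has its null distribution unless at least three items lie inside and none lies above.

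That event has probability at most $t^3(4\epsilon)^3(3/4)^{t-3}$. The null answer is uniform on $t$ items. So the relative entropy of one answer is at most its $\chi^2$ divergence, which is $O(t^7(3/4)^{2t}\epsilon^6)=O(\epsilon^6)$ uniformly in $t$. The chain rule, as in section 4.1, gives $N\gtrsim\Lambda\epsilon^{-6}$. ∎
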